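\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hyp}[theorem]{Assumption}
\def\esp{\mathbb E}
\def\pr{\mathbb P}
\def\fisher{\mathcal I}
\def\mle{\hat\theta_N}
\def\diag{\mathrm{diag}}
\title{Parameter estimation of a two-colored urn model\\ from paths of arbitrary length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le Goff and Soulier proved that the maximum likelihood estimator of a two-colored urn is asymptotically normal when the number $N$ of observed paths tends to infinity and their length $n$ is fixed. We remove the restriction on $n$. We first prove an expansion of the estimator for a general choice function. We then apply it to the urn with weights $(c+i)^\alpha$. In this model the studentized estimator is asymptotically normal uniformly in $n\geq3$ and in the parameter, across all the phase transitions. We find the exact rates of convergence, which are locally minimax, and we characterize the lengths for which normalization by the Fisher information remains valid. For $1<\alpha<2$ it is valid if and only if $n=o(N^{1/(\alpha-1)})$. On longer paths the limit is a Gaussian mixture, with a stable mixing law for the longest ones. Finally, when $\alpha\leq1$, we show that $\alpha$ can be estimated from a single path and we give the limit laws.
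\end{abstract}

\section{Introduction}

In the urn of \citet{Polya}, a color is drawn with probability equal to its current proportion. More generally, after $i$ red and $j$ black draws, one may draw red with probability $f(\theta,i,j)$, where $f$ is a \emph{choice function} and $\theta\in\mathbb R^d$ is unknown. The main example, introduced by \citet{Deneubourg} for ants arriving at a fork, is
\begin{equation}\label{eq:ants}
f(\theta,i,j)=\frac{(c+i)^\alpha}{(c+i)^\alpha+(c+j)^\alpha}\;,\qquad\theta=(\alpha,c)\in(0,\infty)^2\;.
\end{equation}

\citet{LGS} studied the maximum likelihood estimator (MLE) $\mle$ based on $N$ independent paths of length $n$. Let $\fisher_n$ be the Fisher information of one path. Their main theorem states that, for \emph{fixed} $n$ and $\theta_0$, the MLE is consistent and
\begin{equation}\label{eq:classical}
\{N\fisher_n(\theta_0)\}^{1/2}(\mle-\theta_0)\Rightarrow\mathcal N(0,I_d)\;,\qquad N\to\infty\;.
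\end{equation}
In practice $n$ need not be small compared to $N$: their own experiment has $N=50$ and $n=100$.

Our purpose is to let $n$ depend arbitrarily on $N$. For a general choice function, we give conditions under which the MLE is equivalent to its linear approximation. For the model~\eqref{eq:ants}, we prove that the MLE, normalized by the conditional information, is asymptotically normal \emph{uniformly in $n$ and $\theta_0$}. The change of normalization is necessary, since~\eqref{eq:classical} is false for long paths when $1<\alpha_0\leq2$. We determine exactly when it fails and what replaces it.

The closest general result is due to \citet{Shekhtman}. Under growth conditions on the score and the observed information, they obtain finite sample error bounds for the MLE from many trajectories, which match~\eqref{eq:classical} up to logarithmic factors. These bounds do not provide limit laws. Moreover, we will see that in the model~\eqref{eq:ants} the left hand side of~\eqref{eq:classical} can grow as a power of $N$. \citet{Ding} estimate the initial weights of a linearly edge-reinforced walk from independent trajectories. \citet{Bercu} estimate the memory of the elephant random walk from one path. Their three regimes have counterparts in our single path result, where the model is nonlinear and contains a parameter which cannot be estimated. On the probabilistic side, \citet{Oliveira} showed that for $\alpha>1$ the number of draws of the losing color has a tail of index $\alpha-1$. This tail is the origin of the stable law below. We also use Rubin's exponential embedding and a martingale, both found in \citet{Davis}, and a formula for the law of the urn found in \citet{Jiang}.

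Section~\ref{sec:general} treats general choice functions. Section~\ref{sec:ants} contains the results on the model~\eqref{eq:ants}, including the main one, Theorem~\ref{theo:uniform}. Section~\ref{sec:conclusion} gathers some remarks, and all the proofs are in Section~\ref{sec:proofs}.

\section{Parameter estimation}\label{sec:general}

Let $X_k$ equal 1 if the $k$-th ball is red and 0 otherwise. Set $R_k=X_1+\dots+X_k$, $B_k=k-R_k$, $s_k=(R_k,B_k)$ and $\mathcal F_k=\sigma(X_1,\dots,X_k)$. We suppose that
\[
\pr(X_{k+1}=1\mid\mathcal F_k)=f(\theta_0,s_k)\in(0,1)\;,
\]
and we observe the first $n$ draws of $N$ independent paths, indexed by $l$. The parameter set $\Theta\subset\mathbb R^d$ is compact, and $\theta_0$ belongs to a compact subset $\Theta_0$ of its interior. We write $\eta=\log\{f/(1-f)\}$. Dots denote derivatives in $\theta$, a prime denotes transposition, and matrix square roots are symmetric.

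\begin{hyp}\label{hyp}
There are a closed box $U\supset\Theta$ and an integer $n_0$ such that:
\begin{enumerate}
\item[(i)] (Regularity) Each $\eta(\cdot,i,j)$ is of class $C^2$ on $U$, and $\|\ddot\eta(\theta,i,j)\|\leq\rho(i\wedge j)$ on $U$, where $\sum_{m\geq0}\rho(m)^2<\infty$.
\item[(ii)] (Identifiability) The map $\theta\mapsto(f(\theta,i,j))_{i+j<n_0}$ is injective on $\Theta$.
\item[(iii)] For $\theta\in\Theta_0$, the vectors $\dot f(\theta,i,j)$, $i+j<n_0$, span $\mathbb R^d$.
\end{enumerate}
\end{hyp}

We use the following convention throughout. \emph{A sum without limits runs over $1\leq l\leq N$ and $0\leq k<n$. In such a sum, functions of the state are evaluated at $s_k^l$, and $X$ means $X^l_{k+1}$.} We regard $\rho$ as the function $\rho(i\wedge j)$ of the state. The log-likelihood and the conditional information are
\[
L_N(\theta)=\sum\{X\eta(\theta)-\log(1+e^{\eta(\theta)})\}\;,\qquad
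J_N(\theta)=\sum f(\theta)\{1-f(\theta)\}\,\dot\eta(\theta)\dot\eta(\theta)'\;.
\]
The MLE $\mle$ is any maximizer of $L_N$ over $\Theta$. At the true parameter, put
\[
\varepsilon=X-f(\theta_0)\;,\quad q=f(\theta_0)\{1-f(\theta_0)\}\;,\quad z=\dot\eta(\theta_0)\;,\quad S=\sum\varepsilon z\;,\quad J=\sum qzz'\;.
\]
Thus $S$ is the score and $\esp[J]=N\fisher_n(\theta_0)$. Finally, let $G(x)=x^2(e^x-1)$.

\begin{theorem}\label{theo:general}
Let Assumption~\ref{hyp} hold and let $N\to\infty$, with $n\geq n_0$ and $\theta_0\in\Theta_0$ depending arbitrarily on $N$. Then $J$ is invertible with probability tending to one. Suppose that
\begin{equation}\label{eq:conditions}
J^{-1/2}S=O_P(1)\qquad\text{and}\qquad\sum q\,G(K|J^{-1/2}z|)=o_P(1)\quad\text{for all }K>0\;.
\end{equation}
Then, uniformly for $h$ in bounded sets,
\begin{equation}\label{eq:laq}
L_N(\theta_0+J^{-1/2}h)-L_N(\theta_0)=h'J^{-1/2}S-|h|^2/2+o_P(1)\;.
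\end{equation}
Moreover $J^{1/2}(\mle-\theta_0)=J^{-1/2}S+o_P(1)$ and $J^{-1/2}J_N(\mle)J^{-1/2}=I_d+o_P(1)$.
\end{theorem}

The matrix $J$ need not be close to its expectation, and its eigenvalues may grow at different rates.

\begin{corollary}\label{cor:general}
Under Assumption~\ref{hyp}, if $\dot\eta$ is bounded on $\Theta_0\times\mathbb N^2$, then~\eqref{eq:classical} holds whenever $n_0\leq n=o(N)$.
\end{corollary}

When $n$ is fixed, one can set $f=1/2$ for $i+j\geq n$, and the bounds on $\dot\eta$ and $\ddot\eta$ become automatic. Hence the corollary contains the central limit theorem of \citet{LGS}. Both results are proved in Section~\ref{sec:proof-general}.

\section{Application to the ethological model}\label{sec:ants}

From now on $f$ is given by~\eqref{eq:ants} and $\Theta$ is a compact rectangle in $(0,\infty)^2$. When no confusion is possible we write $(\alpha,c)$ for the true parameter, and we set $w_i=(c+i)^\alpha$. Recall that almost surely $R_k/k\to1/2$ if $\alpha<1$, that $R_k/k$ has a Beta$(c,c)$ limit if $\alpha=1$, and that one color is drawn only finitely often if $\alpha>1$ \citep[see][Section~3.1, and the references therein]{LGS}.

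\subsection{Parameter estimation}

\begin{theorem}\label{theo:uniform}
Let $\zeta=(\zeta_1,\zeta_2)'$ be a standard Gaussian vector and let $\mathcal C$ be the class of convex Borel subsets of $\mathbb R^2$. Then
\[
\lim_{N\to\infty}\ \sup_{n\geq3}\ \sup_{\theta_0\in\Theta_0}\ \sup_{E\in\mathcal C}\
\Big|\pr_{\theta_0}\big(J_N(\mle)^{1/2}(\mle-\theta_0)\in E\big)-\pr(\zeta\in E)\Big|=0\;.
\]
With the same uniformity in $n$ and $\theta_0$, the distribution function of $2\{L_N(\mle)-L_N(\theta_0)\}$ converges to that of the $\chi^2_2$ law.
\end{theorem}

The proof is in Section~\ref{sec:proof-uniform}. The theorem justifies the Wald and likelihood ratio confidence regions without any knowledge of the phase, and without any relation between $n$ and $N$.

\subsection{Rates of convergence and efficiency}

The size of these regions depends strongly on the phase. Define
\[
\varphi(y)=\frac{y^\alpha(1-y)^\alpha}{\{y^\alpha+(1-y)^\alpha\}^2}\log^2\frac y{1-y}\;,
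\]
which extends continuously to $[0,1]$. For $\alpha>1$, set $\beta=\alpha-1$, $b=N^{1/\beta}$ and
\[
\gamma=\frac1{2\pi}\int_{\mathbb R}\prod_{h\geq0}\Big(1+\frac{t^2}{w_h^2}\Big)^{-1}dt\;,\qquad
m_\alpha=\int_0^1\frac{\log^2\{y/(1-y)\}}{y^\alpha+(1-y)^\alpha}\,dy\;.
\]
For $1<\alpha<2$, let $y(t,x)\in(0,1)$ solve $(1-y)^{-\beta}-y^{-\beta}=\beta xt^\beta$. Let $\Pi$ be a Poisson process on $\mathbb R$ with constant intensity $\gamma$, independent of $\zeta$. For $0<\tau\leq\infty$, put
\[
F_\tau(x)=\int_0^\tau\varphi(y(t,x))\,dt\;,\qquad V_\tau=\sum_{x\in\Pi}F_\tau(x)\;.
\]
As $t\to\infty$, $\varphi(y(t,1))=O(t^{-\alpha}\log^2t)$, so $F_\infty(1)<\infty$. By scaling, $F_\infty(x)=F_\infty(1)|x|^{-1/\beta}$. Hence $0<V_\tau<\infty$ almost surely, and $V_\infty$ is positive stable with index $\beta$:
\[
\esp[e^{-tV_\infty}]=\exp\{-2\gamma\,\Gamma(1-\beta)F_\infty(1)^\beta t^\beta\}\;.
\]

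\begin{theorem}\label{theo:rates}
Fix $\theta_0$ in the interior of $\Theta$, and let $N\to\infty$ and $n\to\infty$.
\begin{enumerate}
\item[(i)] If $\alpha>2$, then $\fisher_n(\theta_0)$ tends to a positive definite matrix $\fisher_\infty$, and $\sqrt N(\mle-\theta_0)\Rightarrow\mathcal N(0,\fisher_\infty^{-1})$.
\item[(ii)] If $\alpha\leq2$, then the $(c,c)$ entry of $\fisher_n(\theta_0)$ tends to some $\iota\in(0,\infty)$, and
\[
\big(a_N(\hat\alpha_N-\alpha),\ \sqrt N(\hat c_N-c)\big)\Rightarrow\big(\zeta_1/\sqrt V,\ \zeta_2/\sqrt\iota\big)\;,
\]
where $a_N$ and $V$ are as follows.
\end{enumerate}
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{|l|l|c|}\hline
\text{Regime}&a_N^2&V\\\hline
\alpha<1/2&N\log n/(1-2\alpha)&1\\
\alpha=1/2&N(\log n)^2/2&1\\
1/2<\alpha<1&N(n/2)^{2\alpha-1}(2\alpha-1)^{-1}\sum_{h\geq0}w_h^{-2}&1\\
\alpha=1&Nn\,\esp[\varphi(Y)],\quad Y\sim\mathrm{Beta}(c,c)&1\\
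1<\alpha<2,\ n/b\to0&\gamma m_\alpha Nn^{2-\alpha}/(2-\alpha)&1\\
1<\alpha<2,\ n/b\to\tau\in(0,\infty]&N^{1/(\alpha-1)}&V_\tau\\
\alpha=2&(\gamma\pi^3/8)\,N\log(n\wedge N)&1\\\hline
\end{array}
\]
\end{theorem}

\begin{corollary}\label{cor:iff}
Fix $\theta_0$ in the interior of $\Theta$ and let $n=n_N\geq3$. If $\alpha\leq1$ or $\alpha>2$, then~\eqref{eq:classical} always holds. If $1<\alpha<2$, it holds if and only if $n=o(N^{1/(\alpha-1)})$. If $\alpha=2$, it holds if and only if $\limsup\log n/\log N\leq1$.
\end{corollary}

The proofs are in Section~\ref{sec:proof-rates}. They also show that the failure of~\eqref{eq:classical} is not a defect of the MLE. Set $\Lambda_N=\sqrt NI_2$ and $\Omega=\fisher_\infty$ in case (i), and $\Lambda_N=\diag(a_N,\sqrt N)$ and $\Omega=\diag(V,\iota)$ in case (ii). We prove that
\begin{equation}\label{eq:lamn}
(\Lambda_N^{-1}S,\ \Lambda_N^{-1}J\Lambda_N^{-1})\Rightarrow(\Omega^{1/2}\zeta,\ \Omega)\;.
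\end{equation}
Together with~\eqref{eq:laq}, this is local asymptotic mixed normality. Let $\ell\geq0$ be a bounded continuous loss with symmetric convex sublevel sets. The minimax theorem for such experiments \citep{Jeganathan,LeCam} states that all estimators $T_N$ satisfy
\[
\lim_{K\to\infty}\liminf_{N\to\infty}\sup_{|\Lambda_N(\theta-\theta_0)|\leq K}\esp_\theta\big[\ell(\Lambda_N(T_N-\theta))\big]\geq\esp\big[\ell(\Omega^{-1/2}\zeta)\big]\;,
\]
with equality if $\Lambda_N(T_N-\theta_0-J^{-1}S)=o_P(1)$. By Theorem~\ref{theo:general}, the MLE attains this bound in every regime.

\subsection{Estimation on a single path}

\citet{LGS} observed that one path does not suffice to estimate the pair $(\alpha,c)$. When $\alpha\leq1$, the obstruction concerns only $c$. Below, $\hat\alpha$ is the first component of the joint MLE, so $c$ is not assumed known.

\begin{theorem}\label{theo:single}
Fix $N\geq1$ and $\theta_0$ in the interior of $\Theta$, and let $n\to\infty$.
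\begin{enumerate}
\item[(i)] If $\alpha<1/2$, then $\sqrt{N\log n}\,(\hat\alpha-\alpha)\Rightarrow\mathcal N(0,1-2\alpha)$.
\item[(ii)] If $\alpha=1/2$, then, with independent standard Brownian motions $W_l$,
\[
(\log n)(\hat\alpha-\alpha)\Rightarrow\frac{\sum_{l=1}^N\{W_l(1)^2-1\}}{2\sum_{l=1}^N\int_0^1W_l(t)^2dt}\;.
\]
\item[(iii)] If $1/2<\alpha\leq1$, then $n^{\alpha-1/2}(\hat\alpha-\alpha)\Rightarrow\zeta_1/(V^{(1)}+\dots+V^{(N)})^{1/2}$. The $V^{(l)}$ are i.i.d.\ and independent of $\zeta_1$. They are distributed as $\varphi(Y)$, $Y\sim\mathrm{Beta}(c,c)$, if $\alpha=1$, and as
\[
\frac{4^{-\alpha}}{2\alpha-1}\Big(\sum_{h\geq0}\frac{E_h-\tilde E_h}{w_h}\Big)^2
\]
if $\alpha<1$, where the $E_h,\tilde E_h$ are independent standard exponential variables.
\item[(iv)] No estimator of $c$ is consistent at two distinct points with the same $\alpha$. No estimator of $\alpha$ is consistent at two points with distinct exponents larger than 1.
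\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof-single}.

\section{Concluding remarks}\label{sec:conclusion}

The limiting proportion of red balls changes its behavior only at $\alpha=1$. The estimation problem has two more transitions, at $\alpha=1/2$ and $\alpha=2$. The latter is the value proposed by \citet{Deneubourg}. Longer paths never improve the rate for $c$. They improve the rate for $\alpha$ without limit if $\alpha\leq1$, and up to the length $N^{1/(\alpha-1)}$ if $1<\alpha\leq2$. For $1<\alpha<2$ and beyond this length, most of the information comes from the few experiments in which the ants are slowest to select a branch.

We have not obtained a rate of convergence in Theorem~\ref{theo:uniform}, and we have not studied the weighted least squares estimator for growing $n$.

\section{Proofs}\label{sec:proofs}

The letters $C$ and $\kappa$ denote positive constants which do not depend on $N$, $n$ or, unless it is fixed, $\theta_0$. We write ``w.h.p.'' for ``with probability tending to one''.

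We use the martingale central limit theorem \citep[Corollary~3.1]{Hall} in the following form. A martingale array is asymptotically normal if the sum of its conditional variances converges in probability to a constant, and the sum of its conditional third absolute moments to zero. We check the second condition through $\esp[|\varepsilon|^3\mid\mathcal F_k]\leq q$ and $x^3\leq G(x)$. If the filtration starts from a $\sigma$-field $\mathcal G$, these hypotheses survive conditioning on events of $\mathcal G$ with probability bounded below. The martingale is therefore asymptotically independent of every tight sequence of $\mathcal G$-measurable variables.

\subsection{Proofs of Theorem~\ref{theo:general} and Corollary~\ref{cor:general}}\label{sec:proof-general}

\begin{lemma}\label{lem:rho}
For any choice function and any $r\geq0$,
\begin{equation}\label{eq:minority}
\esp\Big[\sum_{k\geq r}(q\rho^2)(s_k)\Bigm|\mathcal F_r\Big]\leq2\sum_{m\geq R_r\wedge B_r}\rho(m)^2\;.
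\end{equation}
For each integer $p\geq1$, $\|\sum q\rho^2\|_{L^p}\leq C_pN$. If $y$ is a function of the state with $|y|\leq\rho$, then $\|\sum\varepsilon y\|_{L^{2p}}\leq C_p\sqrt N$.
\end{lemma}

\begin{proof}
The number $q(s_k)$ is at most the conditional probability of drawing the minority color (red in case of a tie). Each color passes from $m$ to $m+1$ at most once. This gives~\eqref{eq:minority}. Expanding the $p$-th power over ordered indices and conditioning successively, we get
\[
\esp\Big[\Big(\sum_{k\geq0}(q\rho^2)(s_k)\Big)^p\Big]\leq p!\,\Big(2\sum_{m\geq0}\rho(m)^2\Big)^p\;.
\]
The other claims follow from Minkowski's inequality and from Burkholder's inequality \citep[Theorem~2.11]{Hall}, since $\rho$ is bounded.
\end{proof}

In particular, $\sum qG(K\rho/\sqrt N)=o_P(1)$ for every $K$. We will combine this with the inequality $G(x+y)\leq G(2x)+G(2y)$.

\begin{proof}[Proof of Theorem~\ref{theo:general}]
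We use a convexity argument in the manner of \citet{Hjort}, applied to the logits rather than to $\theta$, and the self-concordance of the logistic loss \citep{Bach}. Let $\psi(x)=\log(1+e^x)$ and $\eta_0=\eta(\theta_0)$. For a function $\Delta$ of the state, put $\|\Delta\|^2=\sum q\Delta^2$ and
\[
\Phi(\Delta)=\sum\{X\Delta-\psi(\eta_0+\Delta)+\psi(\eta_0)\}\;.
\]
Then $\Phi$ is concave, $\Phi(0)=0$, and $L_N(\theta)-L_N(\theta_0)=\Phi(\Delta_\theta)$ with $\Delta_\theta=\eta(\theta)-\eta_0$. Since $|\psi'''|\leq\psi''$, we have $|\psi''(\eta_0+\Delta)-q|\leq q(e^{|\Delta|}-1)$. Therefore
\begin{equation}\label{eq:taylor}
\Big|\Phi(\Delta)-\sum\varepsilon\Delta+\|\Delta\|^2/2\Big|\leq\sum qG(|\Delta|)\;.
\end{equation}

\emph{Global bounds.} W.h.p., each state with $i+j<n_0$ is visited by at least $\kappa N$ paths. By Assumption~\ref{hyp}(ii)--(iii) and compactness, it follows that w.h.p.
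\begin{equation}\label{eq:lower}
J\geq\kappa NI_d\qquad\text{and}\qquad\|\Delta_\theta\|^2\geq\kappa N|\theta-\theta_0|^2\quad\text{for all }\theta\in\Theta\;.
\end{equation}
Let $r_\theta=\Delta_\theta-z'(\theta-\theta_0)$, so that $|r_\theta|\leq\rho|\theta-\theta_0|^2$. Let $\Xi(\theta)=N^{-1/2}\sum\varepsilon\{\dot\eta(\theta)-z\}$. Lemma~\ref{lem:rho} gives $\esp\int_U\|\dot\Xi\|^{2d}\leq C$. By Morrey's inequality, $\sup_U|\Xi(\theta)|/|\theta-\theta_0|^{1/2}=O_P(1)$. Integrating along the segment $[\theta_0,\theta]$ gives the first of the following bounds, and Lemma~\ref{lem:rho} gives the second. Both are uniform in $\theta$:
\begin{equation}\label{eq:remainder}
\Big|\sum\varepsilon r_\theta\Big|\leq O_P(\sqrt N)|\theta-\theta_0|^{3/2}\;,\qquad\|r_\theta\|\leq O_P(\sqrt N)|\theta-\theta_0|^2\;.
\end{equation}
Write $h=J^{1/2}(\theta-\theta_0)$. Then $\sqrt{\kappa N}|\theta-\theta_0|\leq|h|\leq\|\Delta_\theta\|+\|r_\theta\|$. By~\eqref{eq:conditions}, \eqref{eq:lower} and~\eqref{eq:remainder}, there is a positive variable $Y=O_P(1)$ such that w.h.p., for all $\theta\in\Theta$,
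\[
|h|^2\leq Y\|\Delta_\theta\|^2\;,\qquad\Big|\sum\varepsilon\Delta_\theta\Big|\leq Y|h|\;,\qquad|\Delta_\theta|\leq|h|g\;,
\]
where $g=|J^{-1/2}z|+C\rho/\sqrt N$. Also $\sum qG(Kg)=o_P(1)$ for every $K$.

\emph{Localization.} Let $\hat h=J^{1/2}(\mle-\theta_0)$. If $|\hat h|>K$, put $t=K/|\hat h|$. Concavity and~\eqref{eq:taylor} give
\[
0\leq t\Phi(\Delta_{\mle})\leq\Phi(t\Delta_{\mle})\leq KY-K^2/(2Y)+\sum qG(Kg)\;.
\]
The probability of this event is arbitrarily small for large $K$ and $N$. Hence $\hat h=O_P(1)$.

\emph{Expansion.} For $|h|\leq K$ we have $|\theta-\theta_0|\leq CKN^{-1/2}$. Thus $\theta\in\Theta$, and both terms in~\eqref{eq:remainder} are $o_P(1)$. Now~\eqref{eq:taylor} yields~\eqref{eq:laq}. Comparing the values at $\hat h$ and at $J^{-1/2}S$, we get $|\hat h-J^{-1/2}S|^2=o_P(1)$.

Finally, for $|h|\leq K$, we have $|J^{-1/2}\{\dot\eta(\theta)-z\}|\leq CK\rho/N$, and $\sum qg^2=O_P(1)$. By the Cauchy--Schwarz inequality, w.h.p.
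\[
\|J^{-1/2}J_N(\theta)J^{-1/2}-I_d\|\leq\sum qg^2(e^{Kg}-1)+CKN^{-1}\|g\|\,\|\rho\|=o_P(1)\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
We have $\sum q|J^{-1/2}z|^2=d$ and $|J^{-1/2}z|\leq C/\sqrt N$ w.h.p. This gives the second condition in~\eqref{eq:conditions}. Let $D=(N\fisher_n)^{1/2}$. Since $\fisher_n\geq\kappa I_d$, the variable $\sum_{k<n}(q|\fisher_n^{-1/2}z|^2)(s_k)$ is bounded by $Cn$, and its mean is $d$. So the entries of $D^{-1}JD^{-1}$ have variance $O(n/N)$, and this matrix tends to $I_d$. The martingale central limit theorem gives $D^{-1}S\Rightarrow\mathcal N(0,I_d)$. We conclude by Theorem~\ref{theo:general}.
\end{proof}

\subsection{Estimates for one path}

We turn to the model~\eqref{eq:ants}. Here $\eta=\alpha\log\{(c+i)/(c+j)\}$, so Assumption~\ref{hyp}(i) holds with $\rho(m)=C/(1+m)$. With $x=1/c$, the ratio $\eta(\theta,2,0)/\eta(\theta,1,0)$ is $\log(1+2x)/\log(1+x)$. Its derivative has the sign of $2(1+x)\log(1+x)-(1+2x)\log(1+2x)$, which is negative by strict convexity of $t\log t$. This gives (ii) and (iii) with $n_0=3$, as in \citet{LGS}.

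Write $z=(u,z_c)'$, where $u=\log\{(c+i)/(c+j)\}$ and $|z_c|\leq C\rho$. Put
\[
A=\sum qu^2\;,\qquad S_\alpha=\sum\varepsilon u\;,\qquad S_c=\sum\varepsilon z_c\;,\qquad\fisher_n^\alpha=\esp[A]/N\;.
\]
Note that $qu^2=\varphi((c+i)/(2c+i+j))$ is bounded and that $q\leq e^{-\alpha|u|}$. Define
\[
H(i,j)=\sum_{h<i}w_h^{-1}-\sum_{h<j}w_h^{-1}\;,\qquad H_k=H(s_k)\;,\qquad v_k=\sum_{h<k}w_h^{-2}\;.
\]
Then $H_{k+1}-H_k=\{X_{k+1}-f(\theta_0,s_k)\}(w_{R_k}^{-1}+w_{B_k}^{-1})$. So $(H_k)$ is a martingale, with quadratic variation $[H]_k=v_{R_k}+v_{B_k}\in[v_k,2v_k]$. Comparison with an integral gives, for $i\geq j$ and up to uniform constants,
\begin{equation}\label{eq:Hu}
H(i,j)\asymp(c+i)^{1-\alpha}\int_0^ue^{(\alpha-1)t}dt=(c+j)^{1-\alpha}\int_0^ue^{(1-\alpha)t}dt\;.
\end{equation}

\begin{lemma}\label{lem:sub}
There is $\delta_0>0$ such that, for all $n\geq3$ and all $\theta_0\in\Theta$ with $\alpha\leq1$,
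\[
\Big\|\sum_{k<n}(qu^2e^{\delta_0|u|})(s_k)\Big\|_{L^2}\leq C\fisher_n^\alpha\;.
\]
\end{lemma}

\begin{proof}
Let $2\delta_0$ be the smallest exponent in $\Theta$. For $k\geq1$, put $Y_k=k^{\alpha-1}|H_k|$ and $e_k=k^{\alpha-1}v_k^{1/2}$. Then $\esp[Y_k^2]\geq e_k^2$, and $\|Y_k\|_{L^4}\leq Ce_k$ by Burkholder's inequality. By~\eqref{eq:Hu}, $\kappa(|u|\wedge1)\leq Y_k\leq C|u|$ at $s_k$. Hence $qu^2e^{\delta_0|u|}\leq CY_k^2$, and it is enough to prove that $\esp[(qu^2)(s_k)]\geq\kappa e_k^2$.

By the Paley--Zygmund and Markov inequalities, $e_k/2\leq Y_k\leq Ce_k$ with probability at least $\kappa$. The identity $e_k^2=\sum_{h<k}\{(c+h)/k\}^{2-2\alpha}(c+h)^{-2}$ shows that $e_k\leq C$. It also shows that $e_k\to0$ uniformly for $\alpha$ bounded away from 1. Thus $(1-\alpha)e_k\to0$ uniformly. On the preceding event, $\int_0^{|u|}e^{-(1-\alpha)t}dt\leq Ce_k$. For $k$ larger than a constant, this forces $|u|\leq2Ce_k$, hence $q\geq\kappa$ and $qu^2\geq\kappa e_k^2$. For the remaining $k$, use the state $(k,0)$.
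\end{proof}

\begin{lemma}\label{lem:super}
Let $\alpha>1$ and $\delta=(\beta\wedge1)/2$. Then
\begin{equation}\label{eq:law}
\pr(s_{i+j}=(i,j))=\gamma_{ij}(w_i^{-1}+w_j^{-1})\;,
\end{equation}
where $\gamma_{ij}\leq C$, and $\gamma_{ij}-\gamma\to0$ uniformly in $\theta_0$ when $i\wedge j\to\infty$ and $H(i,j)\to0$. For $k,x,r\geq1$,
\begin{align}
\esp[(qu^2)(s_k)]&\geq\kappa k^{-\beta}\;,\label{eq:E0}\\
\esp\sum_{k\geq0}(qe^{\delta|u|})(s_k)\mathbf 1_{\{R_k\wedge B_k\leq x\}}&\leq C\delta^{-1}\sum_{0\leq i\leq x}(1+i)^{-\beta}\;,\label{eq:E1}\\
\esp\sum_{k\geq r}(qe^{\delta|u|})(s_k)\mathbf 1_{\{R_k\wedge B_k\leq x\}}&\leq C\delta^{-1}x^{1-\delta}r^{\delta-\beta}\;,\label{eq:E2}\\
\pr\big(\sup\nolimits_kR_k\wedge B_k\geq x\big)&\leq C\delta^{-1}x^{-\beta}\;.\label{eq:E3}
\end{align}
\end{lemma}

\begin{proof}
Formula~\eqref{eq:law} is known \citep{Jiang}. We derive it again because we need uniformity. Take two independent birth processes started at 0, with holding times $E_h/w_h$ and $\tilde E_h/w_h$. The jump chain of the pair is $(s_k)$. Let $g_i$ be the density of $\sum_{h\leq i}E_h/w_h$. A birth process is at $i$ at time $t$ with probability $g_i(t)/w_i$. Computing the mean time spent at $(i,j)$ in two ways gives~\eqref{eq:law} with $\gamma_{ij}=\int g_ig_j$. By Plancherel's formula, for $i\geq j$,
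\[
\gamma_{ij}=\frac1{2\pi}\int_{\mathbb R}\chi_{ij}(t)\prod_{h\leq j}(1+t^2/w_h^2)^{-1}dt\;,
\]
where $\chi_{ij}$ is the characteristic function of $\sum_{j<h\leq i}E_h/w_h$. We have $|\chi_{ij}(t)-1|\leq|t|H(i,j)$. The product differs from the infinite one by at most $t^2\sum_{h>j}w_h^{-2}$, and the integrand is dominated by $C/(1+t^2)$. The claims on $\gamma_{ij}$ follow. Also $\gamma\geq\kappa$, since the infinite product exceeds $e^{-Ct^2}$.

By~\eqref{eq:law}, $q(i,j)\pr(s_{i+j}=(i,j))=\gamma_{ij}/(w_i+w_j)$. For large $k$, \eqref{eq:E0} follows by keeping the states with $u_0/2\leq u\leq u_0$, where $u_0$ is a small constant. Indeed there are at least $\kappa k$ of them, and $\gamma_{ij}\geq\kappa$ there by~\eqref{eq:Hu}. For bounded $k$, use the state $(k,0)$.

A state with $i\leq j$ contributes at most $C(1+i)^{-\delta}(1+j)^{\delta-1-\beta}$ to~\eqref{eq:E1} and~\eqref{eq:E2}. We sum over $j\geq i$ for the first bound and over $j\geq r/2$ for the second. Finally, $R_k\wedge B_k$ first reaches an integer $M\geq1$ through a step $(j,M-1)\to(j,M)$ with $j\geq M$, or through the symmetric step. By~\eqref{eq:law},
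\begin{equation}\label{eq:edge}
\pr\big(\text{the path makes the step }(j,M-1)\to(j,M)\big)=\gamma_{j,M-1}/w_j\;.
\end{equation}
Summing over $j$ gives~\eqref{eq:E3}.
\end{proof}

We also need the following fact. If $\theta_0$ depends on $N$ and converges to $(\alpha_*,c_*)$, then
\begin{equation}\label{eq:tail}
\lim_{r\to\infty}\limsup_{N\to\infty}\esp\sum_{k\geq r}(q\rho^2)(s_k)=0\;.
\end{equation}
If $\alpha_*>1$, a state with $i\leq j$ contributes at most $C(1+i)^{-2}(1+j)^{-\alpha}$, and these bounds are uniformly summable. If $\alpha_*\leq1$, take expectations in~\eqref{eq:minority}. For fixed $r$, the right hand side is continuous in $\theta_0$. Under the limit parameter it tends to zero as $r\to\infty$, because $R_r\wedge B_r\to\infty$.

\subsection{The information on the exponent}

The main step is to show that $A$ is either asymptotically deterministic, or is determined by initial portions of the paths which carry a negligible part of it. For an integer $M$, let $\sigma_l=\inf\{k:R_k^l\wedge B_k^l=M\}\leq\infty$, each path being continued beyond time $n$. Let $\mathcal G$ be generated by the paths stopped at the times $\sigma_l$.

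\begin{proposition}\label{prop}
Let $N\to\infty$, with $n\geq3$ and $\theta_0\in\Theta_0$ depending on $N$. Every subsequence has a further subsequence along which $\theta_0$ converges,
\begin{equation}\label{eq:L}
\sum qG(K|u|/\sqrt A)=o_P(1)\qquad\text{for all }K>0\;,
\end{equation}
and one of the following holds, with convergences in probability.
\begin{enumerate}
\item[(a)] $A/a^2\to1$ for a deterministic sequence $a^2\geq\kappa N$.
\item[(b)] $A/N\to\infty$ and, for some $M\to\infty$, there is a $\mathcal G$-measurable $\bar A\geq1$ with $A/\bar A\to1$. The terms with $k<\sigma_l$ contribute $o_P(A)$ to $A$ and $o_P(\sqrt A)$ to $S_\alpha$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $\theta_0\to(\alpha_*,c_*)$. If $\alpha>1$, then $N\fisher_n^\alpha/n\geq\kappa Nn^{-\beta}$ by~\eqref{eq:E0}. So we may also assume that one of four cases occurs.

\medskip\noindent\emph{Case 1: $\alpha\leq1$.} Take $a^2=N\fisher_n^\alpha$. Lemma~\ref{lem:sub} gives $\mathrm{var}(A/a^2)\leq C/N$. It also gives
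\[
\sum qG(K|u|/a)\leq C_Ka^{-3}\sum qu^2e^{\delta_0|u|}=O_P(1/a)\;.
\]

\medskip\noindent\emph{Case 2: $\alpha>1$ and $N\fisher_n^\alpha/n\to\infty$.} Take again $a^2=N\fisher_n^\alpha$. Each path contributes at most $Cn$ to $A$, so $\mathrm{var}(A/a^2)\leq Cn/a^2\to0$. Moreover $|u|\leq C\log n=o(a)$, which gives~\eqref{eq:L}.

\medskip\noindent\emph{Case 3: $\alpha_*\geq2$ and $n^\beta\geq\kappa N$.} Let $\nu=n\wedge\lceil b\rceil$ and $a^2=N\fisher_\nu^\alpha$. Then $\nu\asymp b\to\infty$. Since $\lim\beta\geq1$,
\[
a^2/\nu\geq\kappa\nu^{-1}\sum_{1\leq k<\nu}(k/\nu)^{-\beta}\to\infty\;.
\]
So Case 2 applies to the terms with $k<\nu$. By~\eqref{eq:E3}, with probability at least $1-CT^{-\beta}$, all the paths satisfy $\sup_kR_k\wedge B_k\leq Tb$. By~\eqref{eq:E2}, the terms with $k\geq\nu$ therefore contribute $O_P(b)=o_P(a^2)$ to $\sum qe^{\delta|u|}$. Since $u^2+a^2G(K|u|/a)\leq C_Ke^{\delta|u|}$ for large $N$, these terms affect neither (a) nor~\eqref{eq:L}.

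\medskip\noindent\emph{Case 4: $\alpha>1$, $\alpha_*<2$ and $n^\beta\geq\kappa N$.} We prove (b). Here $\beta$ may tend to zero, but $1/\beta\leq\log b$ for $N\geq3$. Put
\[
\lambda=(2-\alpha_*)/20\;,\qquad n_1=\lceil b^{1-\lambda}\rceil\;,\qquad M=\lceil b^{1-2\lambda}\rceil\;,\qquad\omega=b^{-\beta-\lambda}\;.
\]

\emph{The initial portions are negligible.} Since $Nn_1^{-\beta}\sim N^\lambda$, we have $n_1\leq n$ eventually, and Case 2 applies to the length $n_1$. Hence w.h.p.
\begin{equation}\label{eq:Alower}
A\geq\kappa Nn_1^{1-\beta}\geq\kappa b^{1-\lambda(1-\beta)}\;.
\end{equation}
In particular $A/N\to\infty$. By~\eqref{eq:E1} and $u^2\leq2\delta^{-2}e^{\delta|u|}$, the terms of $A$ with $k<\sigma_l$ have total expectation at most $C(\log b)^3b^{1-2\lambda(1-\beta)}$. This expectation is also the variance of the corresponding part of $S_\alpha$. It is negligible compared to~\eqref{eq:Alower}.

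\emph{The martingales $H^l$ hardly move after $\sigma_l$.} Let $\mathcal E$ be the event that, for every $l$ with $\sigma_l<\infty$,
\[
|H^l_{\sigma_l}|\geq\omega\qquad\text{and}\qquad\sup_{k\geq\sigma_l}|H_k^l-H^l_{\sigma_l}|\leq\omega b^{-\lambda}\;.
\]
We have $H(j+1,M)-H(j,M)=1/w_j$. So by~\eqref{eq:edge}, the first condition fails for some $l$ with probability at most $CN(\omega+1/w_M)\to0$. The quadratic variation of $H^l$ after $\sigma_l$ is at most $2\sum_{h\geq M}w_h^{-2}\leq CM^{-1-2\beta}$. By Doob's inequality, the second condition fails for some $l$ with probability at most
\[
CNM^{-1-2\beta}b^{2\beta+4\lambda}\leq Cb^{\beta-1+10\lambda}\to0\;.
\]
Thus $\pr(\mathcal E)\to1$.

\emph{Construction of $\bar A$.} For $k\geq\sigma_l$, call $(i,j)$ \emph{admissible} for $(l,k)$ if $i+j=k$, $i\wedge j\geq M$ and $|H(i,j)-H^l_{\sigma_l}|\leq\omega b^{-\lambda}$. Since $H(i,k-i)$ increases with $i$, the admissible states are consecutive. On $\mathcal E$ they include $s^l_k$, and by symmetry we may suppose that they all satisfy $H\geq\omega/2$.

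Consider the passage from an admissible state $(i,j)$ to the next one, $(i+1,j-1)$. The increments of $u$ and $H$ satisfy $\Delta u\leq C/(c+j)$ and $\Delta H\geq(c+j)^{-\alpha}$. By~\eqref{eq:Hu}, $(c+j)^\beta\leq C(u\wedge\beta^{-1})/H$. Therefore
\[
0\leq\Delta u\leq C(u\wedge\beta^{-1})\,\Delta H/\omega\;.
\]
Summing, we see that over the admissible states $u$ varies by at most $Cb^{-\lambda}/\beta$, and $\log u$ by at most $Cb^{-\lambda}$. As a function of $u$, $\log q$ is $\alpha$-Lipschitz. So $\log(qu^2)$ varies by at most $Cb^{-\lambda}\log b=o(1)$.

Now sum, over $l$ and $\sigma_l\leq k<n$, the smallest value of $qu^2$ at an admissible state (zero if there is none). Let $\bar A$ be the maximum of this sum and 1. It is $\mathcal G$-measurable, and the preceding estimates show that $A/\bar A\to1$.

\emph{Proof of~\eqref{eq:L}.} By~\eqref{eq:Alower}, $b^{1/4}/\sqrt A\to0$, so the terms with $|u|\leq b^{1/4}$ contribute $o_P(1)$. For the other terms, w.h.p.
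\[
G(K|u|/\sqrt A)\leq u^2e^{\delta|u|/4}\leq C\delta^{-2}\exp(-\delta b^{1/4}/2)\,e^{\delta|u|}\;.
\]
Let $x=(N^2/\beta)^{1/\beta}$, so that $\log x\leq C\log^2b$. By~\eqref{eq:E3}, w.h.p.\ all the paths satisfy $\sup_kR_k\wedge B_k\leq x$. By~\eqref{eq:E1}, the remaining contribution is
\[
O_P\big(Nx\delta^{-3}\exp(-\delta b^{1/4}/2)\big)\;.
\]
This tends to zero, since $\delta\geq1/(2\log b)$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:uniform}}\label{sec:proof-uniform}

Weak convergence to a nondegenerate Gaussian law is uniform over convex sets \citep{Rao}. It is thus enough to prove weak convergence along the subsequences of Proposition~\ref{prop}. We may also assume that $n$ is constant or tends to infinity, and that $A/N$ tends in probability to a constant in $(0,\infty]$. Let $D=\diag(\sqrt A,\sqrt N)$.

Split the sums defining $J$ at a fixed time $r$. The part of $J/N$ with $k<r$ converges by the law of large numbers. By~\eqref{eq:tail} and the Cauchy--Schwarz inequality, the parts of $J_{22}/N$ and $J_{12}/\sqrt{AN}$ with $k\geq r$ vanish in probability as $N\to\infty$ and then $r\to\infty$. Hence $D^{-1}JD^{-1}$ tends to a deterministic matrix $Q$, with $Q_{11}=1$. If $A/N\to\infty$, then $Q_{12}=0$. In all cases $Q$ is positive definite by~\eqref{eq:lower}.

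We claim that $D^{-1}S\Rightarrow\mathcal N(0,Q)$. Under (a), this is the martingale central limit theorem, by~\eqref{eq:L} and Lemma~\ref{lem:rho}. Under (b), the same theorem gives $S_c/\sqrt N\Rightarrow\mathcal N(0,Q_{22})$. By~\eqref{eq:minority} applied at $\sigma_l$, the terms of $S_c$ with $k\geq\sigma_l$ have total variance $O(N/M)$. So $S_c/\sqrt N$ is $\mathcal G$-measurable up to $o_P(1)$. Now reveal $\mathcal G$ first, and then the remaining draws, one path after another. In this filtration, $\bar A^{-1/2}\sum\mathbf 1_{\{k\geq\sigma_l\}}\varepsilon u$ is a martingale. The sum of its conditional variances tends to 1, and~\eqref{eq:L} controls its third moments. Therefore
\begin{equation}\label{eq:mixing}
\begin{gathered}
S_\alpha/\sqrt A\Rightarrow\mathcal N(0,1)\;,\text{ asymptotically independently}\\
\text{of every tight $\mathcal G$-measurable sequence.}
\end{gathered}
\end{equation}
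This proves the claim.

It follows that $J^{-1/2}S=O_P(1)$. Also $|J^{-1/2}z|\leq C(|u|/\sqrt A+\rho/\sqrt N)$ w.h.p., so~\eqref{eq:L} gives the second condition in~\eqref{eq:conditions}. Theorem~\ref{theo:general} now yields
\[
D(\mle-\theta_0)\Rightarrow\mathcal N(0,Q^{-1})\;,\qquad D^{-1}J_N(\mle)D^{-1}\to Q\;,
\]
and $2\{L_N(\mle)-L_N(\theta_0)\}=S'J^{-1}S+o_P(1)\Rightarrow\chi_2^2$.

It remains to see that $J_N(\mle)^{1/2}D^{-1}$ tends to a deterministic matrix $T$, for then $T'T=Q$ and $TQ^{-1}T'=I_2$. This is clear if $A/N$ has a finite limit. Otherwise, use the formula
\[
P^{1/2}=\frac{P+\sqrt{\det P}\,I_2}{(\mathrm{tr}\,P+2\sqrt{\det P})^{1/2}}
\]
for positive definite $2\times2$ matrices. It gives $T=\diag(1,\sqrt{Q_{22}})$. \qed

\subsection{Proofs of Theorem~\ref{theo:rates} and Corollary~\ref{cor:iff}}\label{sec:proof-rates}

Now $\theta_0$ is fixed. The existence of $\iota\in(0,\infty)$ follows from monotonicity and~\eqref{eq:minority}, and $Q_{22}=\iota$ above. We have checked~\eqref{eq:conditions}, so Theorem~\ref{theo:rates} follows once~\eqref{eq:lamn} is proved. If $\alpha>2$, then $\fisher_\infty$ is finite by~\eqref{eq:E1}. The law of large numbers gives $J/N\to\fisher_\infty$, and~\eqref{eq:lamn} follows from Section~\ref{sec:proof-uniform}. Suppose that $\alpha\leq2$.

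\paragraph{The regimes with $V=1$.} By Cases 1--3 of Proposition~\ref{prop}, $A/(N\fisher_\nu^\alpha)\to1$, where $\nu=n$ if $\alpha<2$ and $\nu=n\wedge N$ if $\alpha=2$. We only have to compute $\fisher^\alpha_\nu$.

If $\alpha<1$, then $R_k/k\to1/2$, so almost surely
\begin{equation}\label{eq:equiv}
u(s_k)=2^{1-\alpha}k^{\alpha-1}H_k(1+o(1))\;,\qquad(qu^2)(s_k)=4^{-\alpha}k^{2\alpha-2}H_k^2(1+o(1))\;.
\end{equation}
The bounds in the proof of Lemma~\ref{lem:sub} provide uniform integrability. Hence
\[
\esp[(qu^2)(s_k)]\sim4^{-\alpha}k^{2\alpha-2}\esp[H_k^2]\sim2^{1-2\alpha}k^{2\alpha-2}v_{\lceil k/2\rceil}\;.
\]
This is equivalent to $1/\{(1-2\alpha)k\}$ if $\alpha<1/2$, to $(\log k)/k$ if $\alpha=1/2$, and to $2^{1-2\alpha}v_\infty k^{2\alpha-2}$ if $\alpha>1/2$. If $\alpha=1$, the expectation tends to $\esp[\varphi(Y)]$. If $\alpha>1$, Lemma~\ref{lem:super} and dominated convergence of Riemann sums give
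\begin{equation}\label{eq:mean}
\esp[(qu^2)(s_k)]=\sum_{i+j=k}\frac{\gamma_{ij}u(i,j)^2}{w_i+w_j}\sim\gamma m_\alpha k^{-\beta}\;.
\end{equation}
Finally $m_2=\int_0^\infty(1+t^2)^{-1}\log^2t\,dt=\pi^3/8$. Summing over $k$ gives the table.

\paragraph{The regime $1<\alpha<2$, $n/b\to\tau>0$.} This is Case 4. The variable $A/b$ is asymptotically equivalent to $\bar A/b$. So by~\eqref{eq:mixing} it suffices to prove that
\begin{equation}\label{eq:joint}
(A/b,\ S_c/\sqrt N)\Rightarrow(V_\tau,\ \sqrt\iota\,\zeta_2)\;.
\end{equation}
Put $x_l=NH^l_{\sigma_l}$, with $x_l=\infty$ if $\sigma_l=\infty$. The points $NH(j,M)$, $j\geq M$, have spacings $N/w_j\leq N/w_M\to0$, and $NH(2M,M)\to\infty$. Moreover $\gamma_{j,M-1}\to\gamma$ uniformly in $j\geq M$. By~\eqref{eq:edge} and symmetry,
\[
N\pr(x_l\in[x,x'])\to\gamma(x'-x)\;,\qquad x<x'\;.
\]
Thus the point process of the $x_l$ converges to $\Pi$.

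Suppose first that $\tau<\infty$. Fix $K$ and work on $\mathcal E$. If $|x_l|\leq K$, then $\sigma_l\leq3M=o(b)$, and $NH_k^l=x_l+o(1)$ uniformly in $k\geq\sigma_l$. If $k/b\to t>0$ and $i/k\to y\in(0,1)$, then
\[
NH(i,k-i)\to\beta^{-1}t^{-\beta}\{(1-y)^{-\beta}-y^{-\beta}\}\;,
\]
locally uniformly. By monotonicity in $i$, we get $R_k^l/k=y(k/b,x_l)+o(1)$, uniformly for $k/b$ in compact subsets of $(0,\infty)$. Since $\varphi$ is bounded and continuous, path $l$ contributes $F_\tau(x_l)+o(1)$ to $A/b$. The number of these paths is $O_P(1)$.

On each of the other paths, either $k<\sigma_l$ or $N|H_k^l|\geq K/2$. By~\eqref{eq:Hu}, $R_k^l\wedge B_k^l\leq CK^{-1/\beta}b$ for all $k$, when $N$ is large. By~\eqref{eq:E1}, the total contribution of these paths to $A/b$ is bounded by a variable of mean at most $CK^{-(1-\beta)/\beta}$.

It is therefore enough to find the joint limit of $S_c/\sqrt N$ and $\sum_{l=1}^NT_l$, where $T_l=F_\tau(x_l)\mathbf 1_{\{|x_l|\leq K\}}$, and then to let $K\to\infty$. The marginal limits are known. Let $U_l$ be the contribution of path $l$ to $S_c$. We have $\|U_l\|_{L^4}\leq C$ by Lemma~\ref{lem:rho}, and $\pr(T_l\neq0)=O(1/N)$. By H\"older's inequality,
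\[
\esp\big|(e^{\mathrm isT_l}-1)(e^{\mathrm itU_l/\sqrt N}-1)\big|=O(N^{-5/4})\;.
\]
The pairs $(T_l,U_l)$ are i.i.d., so the joint characteristic function factorizes in the limit. This proves~\eqref{eq:joint} for finite $\tau$.

If $\tau=\infty$, apply this argument to the terms of $A$ with $k<Tb$. By~\eqref{eq:E2} and~\eqref{eq:E3}, outside an event of probability at most $CK^{-\beta}$, the remaining part of $A/b$ is bounded by a variable of mean at most $CK^{1-\delta}T^{\delta-\beta}$. Let $T\to\infty$ and then $K\to\infty$. Since $V_T\uparrow V_\infty$, \eqref{eq:joint} follows. \qed

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Subsequences with constant $n$ are covered by Corollary~\ref{cor:general}, so let $n\to\infty$. For $\alpha\leq2$, the off-diagonal entry of $\fisher_n$ is $o(\sqrt{\fisher_n^\alpha})$, by~\eqref{eq:tail} and the Cauchy--Schwarz inequality. Under the stated conditions, $\Omega$ is deterministic and $\Lambda_N^{-1}N\fisher_n\Lambda_N^{-1}\to\Omega$. Hence~\eqref{eq:classical} holds.

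If the conditions fail, pass to a subsequence along which $n/b\to\tau\in(0,\infty]$ if $\alpha<2$, or $\log n/\log N$ tends to a limit in $(1,\infty]$ if $\alpha=2$. By~\eqref{eq:mean}, $N\fisher_n^\alpha/a_N^2$ has a limit $\mu\in(0,\infty]$, and
\[
N(\mle-\theta_0)'\fisher_n(\mle-\theta_0)\Rightarrow(\mu/V)\zeta_1^2+\zeta_2^2\;.
\]
If $\alpha=2$, then $V=1$ and $\mu>1$. If $\alpha<2$ and $\tau=\infty$, then $\mu=\infty$, and the left hand side is of order $(n/b)^{2-\alpha}$. If $\alpha<2$ and $\tau<\infty$, the change of variable $y=y(t,x)$ gives
\[
\esp[V_\tau]=\gamma\int_{\mathbb R}F_\tau(x)\,dx=\frac{\gamma m_\alpha\tau^{1-\beta}}{1-\beta}=\mu\;.
\]
Since $V_\tau$ is not constant, Jensen's inequality gives $\esp[\mu/V_\tau]>1$. In each case the limit has mean larger than 2. It is not $\chi^2_2$, so~\eqref{eq:classical} fails.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:single}}\label{sec:proof-single}

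Let $\alpha\leq1$ and $a^2=N\fisher_n^\alpha$, which tends to infinity. By Lemma~\ref{lem:sub}, $\sum qu^2e^{\delta_0|u|}=O_P(a^2)$. This gives the third moment condition for $S_\alpha/a$.

\paragraph{Elimination of $c$.} Consider a parameter $(\alpha+h/a,\tilde c)\in\Theta$ with $|h|\leq K$. Write $\log\{(\tilde c+i)/(\tilde c+j)\}=u+r_{\tilde c}$. Both $r_{\tilde c}$ and its derivative in $\tilde c$ are bounded by $C\rho$. Integrating in $\tilde c$ and using Lemma~\ref{lem:rho}, we get $\sup_{\tilde c}|\sum\varepsilon r_{\tilde c}|=O_P(1)$. With $\Delta=hu/a+(\alpha+h/a)r_{\tilde c}$,
\[
\partial_\alpha L_N(\alpha+h/a,\tilde c)=\sum\{\varepsilon-q\Delta+O(q\Delta^2e^{|\Delta|})\}(u+r_{\tilde c})\;.
\]
For large $n$, $e^{|\Delta|}\leq Ce^{\delta_0|u|/2}$. So $a^{-1}\partial_\alpha L_N$ differs from $S_\alpha/a-hA/a^2$ by at most
\[
O_P(1/a)+C_Ka^{-3}\sum qu^2e^{\delta_0|u|}+C_Ka^{-1}\sum q\rho^2+C_Ka^{-1}\sum q\rho|u|e^{\delta_0|u|/2}\;,
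\]
uniformly in $h$ and $\tilde c$. All these terms are $o_P(1)$. For the last one, remove a fixed number of initial draws, and use the Cauchy--Schwarz inequality and~\eqref{eq:tail}.

We show below that $A/a^2$ has a positive limit in law. Since $L_N$ is concave in the exponent for each $\tilde c$, it follows that
\[
a(\hat\alpha-\alpha)=aS_\alpha/A+o_P(1)\;.
\]
It remains to find the joint limit of $(S_\alpha/a,A/a^2)$.

\paragraph{Case $\alpha<1/2$.} Let $\bar v_k=2v_{\lceil k/2\rceil}$. The martingale $Y_k=H_k^2-[H]_k$ satisfies $\|Y_k\|_{L^2}\leq C\bar v_k$. So $0\leq\esp[Y_kY_m]/(\bar v_k\bar v_m)\leq C(k/m)^{1-2\alpha}$ for $k\leq m$. Hence $\sum_{1\leq k<n}Y_k/(k\bar v_k)$ has second moment $O(\log n)$. Since $[H]_k/\bar v_k\to1$ almost surely, \eqref{eq:equiv} gives $A/\log n\to N/(1-2\alpha)$ in probability. The martingale central limit theorem yields (i).

\paragraph{Case $\alpha=1/2$.} The martingale $H$ has bounded increments and $[H]_k\sim2\log k$. By the functional martingale central limit theorem, $(H_{\lfloor n^t\rfloor}/\sqrt{2\log n})_{0\leq t\leq1}$ converges to a Brownian motion $W$. By~\eqref{eq:equiv}, the contribution of one path to $A/\log^2n$ converges to $\int_0^1W^2$. Also
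\[
\tfrac12H_k(w_{R_k}^{-1}+w_{B_k}^{-1})=u(s_k)(1+o(1))\quad\text{almost surely}\;.
\]
So the contribution of this path to $S_\alpha$ differs from $\frac12\sum_{k<n}H_k(H_{k+1}-H_k)=(H_n^2-[H]_n)/4$ by a martingale with predictable variation $o_P(\log^2n)$. By Lenglart's inequality the difference is $o_P(\log n)$. Thus the contribution to $S_\alpha/\log n$ converges, jointly, to $\{W(1)^2-1\}/2$. This proves (ii).

\paragraph{Case $1/2<\alpha\leq1$.} Let $\alpha<1$. In the embedding used for Lemma~\ref{lem:super}, the difference $\sum_{h<R_k}E_h/w_h-\sum_{h<B_k}\tilde E_h/w_h$ is bounded in absolute value by the larger of the two current holding times. It therefore tends to zero almost surely. Hence $H_k\to\sum_{h\geq0}(\tilde E_h-E_h)/w_h$, which has a density. By~\eqref{eq:equiv},
\[
A/n^{2\alpha-1}\to V^{(1)}+\dots+V^{(N)}>0\quad\text{almost surely}\;.
\]
For $\alpha=1$, the same holds by the convergence of $R_k/k$.

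Choose $m\to\infty$ with $m=o(n)$. Let $\mathcal G$ be generated by the first $m$ draws of each path, and let $\bar A$ be $(n/m)^{2\alpha-1}$ times their contribution to $A$. Then $A/\bar A\to1$, and these draws are negligible in $A/a^2$ and in $S_\alpha/a$. The argument leading to~\eqref{eq:mixing} applies and gives (iii).

\paragraph{Proof of (iv).} For two parameters with the same exponent, the logits differ by at most $C\rho$. By~\eqref{eq:taylor} and Lemma~\ref{lem:rho}, the Kullback--Leibler divergence between the two laws is bounded in $n$. Hence no test separates them consistently. If $\alpha>1$, the sample in which every draw is red has probability at least $\prod_{k\geq0}\{w_k/(w_k+w_0)\}^N>0$. On this sample, an estimator cannot converge to two different values. \qed

\end{document}
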